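# Asymptotic Space-Time-Frequency Dimensionality in Ambient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, to leading order, the number of electromagnetic signals of bandwidth $2W$ that can be detected within a ball of radius $R$ in a time $T$. The setting is free space with white ambient noise, and sensors whose own white noise has relative level $\epsilon$. The formula is explicit. It holds whenever $\log(1/\epsilon)$ and $W(T+2R/c)$ dominate the logarithms of the size parameters, and it includes $\epsilon=0$.

Precision converts time into space. As $\epsilon$ decreases, the leading term rises from the ray-optics value to the number of modes in a ball of radius $R+cT/2$. It reaches that value at an explicit positive $\epsilon$ and stays there. For large dilates of any convex space-time region, with exponentially small $\epsilon$, the count is the phase-space volume of a set of rays which is convex for each wave vector.

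## I. Introduction

The degrees of freedom of a single-frequency field have been counted in several ways [2]–[4]. For large regions the answer is proportional to an area. Hanlen and Abhayapala [1] asked for the corresponding count when radius, bandwidth and observation time are all finite, and proposed a bound. Their bound and its successors [5], [6] grow linearly with $T$.

All these counts discard weak components of the field. Superdirective antennas recover such components, and at a single frequency they can make the count unbounded, even in ambient noise [7]. This leaves open whether size, bandwidth and time impose any limit that is independent of the hardware.

> *How many signals can be detected in a bounded region of space-time with sensors of a given precision, and what limit remains when the sensors are perfect?*

Put $\gamma=\log(1/\epsilon)$ and $\rho=R+cT/2$, and let $k$ be the largest wave number in the band. Theorem 1 answers the question for a ball, provided $\gamma$ and $W\rho/c$ are large compared with $\log(k\rho+\rho/R)$. In that regime it settles three issues raised in [1].

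1. *Trading time for space.* The ball can attain the count of an instantaneous observation of a ball of radius $\rho$, and cannot exceed it. The leading terms agree exactly when $\gamma\ge k\rho\log(\rho/R)$. The count is then proportional to $(R+cT/2)^3$.

2. *Super-resolution.* The highest usable multipole order is comparable to $\min\{k\rho,\ kR+\gamma/\log(2+\gamma/kR)\}$. The optical limit is $kR$.

3. *Small regions.* The same formula holds for $kR\ll1$. The number of spatial channels is then set by precision and time, and depends on $R$ only through a logarithm.

Theorem 2 gives a variational formula for general convex regions. Throughout, the sensors fill the region and record the incident field without disturbing it.

Section II reviews earlier work and fixes the model. Section III states the results, Section IV interprets them, and Section V concludes. The proofs are in the appendix.

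## II. Background

For large parameters the bound of [1] is
$$2WT\left(F_o^2+\frac{W^2}{3}\right)\left(\frac{e\pi R}{c}\right)^2, \tag{1}$$
where $F_o$ is the centre frequency. Bashar, Salehin and Abhayapala [5] assign each multipole the effective time $T+2R/c$ and a noise-dependent bandwidth. Franceschetti [6] applies a version of Landau's eigenvalue theorem [9] on the bounding surface, at fixed accuracy.

The radius $\rho$ is classical. By the Holmgren–John theorem [10], a wave known in the ball for a time $T$ is determined in the double cone of radius $\rho$. The tube theorem [11] is the analogue for quantum fields. The continuation has a cost that is exponential in the frequency [12]–[14]. Those estimates cover far more general equations, but they do not give the sharp exponent or say which waves are recovered at a given cost.

The two extreme values of our count are what [4], [9] and [10] would lead one to expect. The contributions here are the law between them, the saturation threshold, and the theorem for convex regions. The use of a subharmonic envelope follows Koosis's approach to the Beurling–Malliavin theorem [15]. Finski [16] uses related envelopes for small eigenvalues of Toeplitz operators.

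**The model.** Set $c=1$. A free field is described by $\mathbf F=\mathbf E+i\mathbf B$ at time zero. It belongs to the space $\mathcal H$ of divergence-free fields in $L^2(\mathbb R^3;\mathbb C^3)$ and evolves by $e^{-it\,\mathrm{curl}}$. Let $P$ be the spectral projection of curl onto $k_1\le|\omega|\le k_2$. Here
$$k_{1,2}=2\pi(F_o\mp W),\qquad 0\le k_1<k_2=k,\qquad \Delta=k_2-k_1 .$$
The two signs of $\omega$ are the two helicities.

Let $\Omega$ be a space-time region of duration $T>0$. The operator $O$ restricts the evolving field to $\Omega$. Its target space has the squared norm $T^{-1}\int_\Omega|\cdot|^2$. The sensors record
$$O(s+n)+\epsilon n',\qquad s\in P\mathcal H,$$
where $n$ and $n'$ are independent unit white complex Gaussian noises. The ambient noise $n$ is a free field containing all frequencies. Separating external from receiver noise is standard in the study of superdirectivity [8].

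The best signal-to-noise ratio over all receiving weights $f$ is
$$\langle \mathsf Gs,s\rangle=\sup_f\frac{|\langle s,O^*f\rangle|^2}{\|O^*f\|^2+\epsilon^2\|f\|^2},\qquad \mathsf G=O^*(OO^*+\epsilon^2)^{-1}O. \tag{2}$$
For $\epsilon=0$, $\mathsf G$ is the projection onto the closure of the range of $O^*$. Always $0\le\mathsf G\le1$, and perfect sensors filling all space would give $\mathsf G=1$.

For $0<\theta<1$, let $\mathcal D_\theta$ be the number of eigenvalues of $P\mathsf GP$ above $\theta$. It is the largest dimension of a space of in-band signals that all retain more than the fraction $\theta$ of their ideal signal-to-noise ratio.

## III. Dimensionality: $R\times2W\times T\times\epsilon$

**Problem 1.** *Find $\mathcal D_\theta$ for $\Omega=\{|\mathbf r|\le R,\ |t|\le T/2\}$ and $0<\gamma\le\infty$.*

The answer involves the tunnelling exponent of a multipole of order $\nu>0$,
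$$q_\nu(x)=\sup_{t\ge0}\,(\nu t-|x|\sinh t).$$
For $0\le a<\nu/R$, let $\mathrm{Av}[f]=\pi^{-1}\int_0^\pi f(a\cos\vartheta)\,d\vartheta$. Define $b\in(a,\nu/R)$ by
$$\mathrm{Av}[w]=\rho,\qquad w(x)=\sqrt{\frac{\nu^2-R^2x^2}{b^2-x^2}} . \tag{3}$$
With $Q(z)=\sqrt{(z^2-a^2)(z^2-b^2)}\sim z^2$, and averaging over $x$, put
$$\tau(z)=Q(z)\,\mathrm{Av}\!\left[\frac{w(x)}{z^2-x^2}\right],\qquad z\notin[-b,b]. \tag{4}$$
If $\gamma\ge\nu\log(\rho/R)$, take $a=0$. Otherwise define $a>0$ by
$$\gamma=q_\nu(Ra)-\int_a^b|\tau(s+i0)|\,ds. \tag{5}$$
Lemma 1 shows that these equations have a unique solution. Set $\tau_\nu(\omega)=\tau(\omega)$ for $\omega>b$, and $\tau_\nu(\omega)=0$ for $0\le\omega\le b$.

**Theorem 1 (The ball).** *Let $\Lambda=k\rho+\rho/R$, and let the parameters vary in any way such that*
$$\frac{\min\{\gamma,\ \rho\Delta\}}{\log\Lambda}\to\infty. \tag{6}$$
*Then, for each fixed $\theta\in(0,1)$,*
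$$\mathcal D_\theta\sim\mathcal N:=\frac2\pi\int_{k_1}^{k_2}\!\!\int_0^\infty\tau_\nu(\omega)\,2\nu\,d\nu\,d\omega . \tag{7}$$

Condition (6) admits narrow bands, short or long windows, electrically small balls, and $\epsilon=0$.

### A. Asymptotics

Define
$$\mathcal N_0=\frac{R^2}{3\pi}\Big(T+\frac{4R}3\Big)(k_2^3-k_1^3),\qquad \mathcal N_\infty=\frac{4\rho^3}{9\pi}(k_2^3-k_1^3),$$
$$L=\max\{\nu\le k\rho:\ q_\nu(kR)\le\gamma\}.$$

**Corollary 1.** *The quantity $\mathcal N$ has the following properties.*

1. *$\mathcal N\le\mathcal N_\infty$, with equality if and only if $\gamma\ge k\rho\log(\rho/R)$.*
2. *$\mathcal N\ge\mathcal N_0$, and $\mathcal N/\mathcal N_0\to1$ as $\gamma/kR\to0$.*
3. *$\rho\Delta L^2/250\le\mathcal N\le\rho\Delta L^2$. Up to absolute constant factors, $L$ equals $\min\{k\rho,\ kR+\gamma/\log(2+\gamma/kR)\}$.*

### B. Convex regions

Let $\mathcal C=\{\zeta=(\xi,\omega)\in\mathbb R^4:|\omega|=|\xi|\}$. Each sheet of this cone is parametrised by $\xi$, and $\nabla$ denotes the gradient in $\xi$ along a sheet. A finite complex measure $\mu$ on space-time has the pattern $\hat\mu(\zeta)=\int e^{-i\xi\cdot\mathbf r+i\omega t}d\mu$. Say that $\mu$ is *aimed at* $(\mathbf x,\zeta)$ if
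$$|\hat\mu|\le1\text{ on }\mathcal C,\qquad\hat\mu(\zeta)=1,\qquad i\nabla\hat\mu(\zeta)=\mathbf x .$$
The pair $(\mathbf x,\zeta)$ labels the ray with wave vector $\zeta$ that is at $\mathbf x$ at time zero.

Fix a compact convex set $\Omega\subset\mathbb R^4$ with non-empty interior, and $0<\kappa<\infty$. Call $\mathbf x$ *attainable* at $\zeta$ if, for some $s>0$, a measure supported in $s\Omega$ with total variation at most $e^{s\kappa}$ is aimed at $(s\mathbf x,\zeta)$. Let $\mathcal K(\zeta)$ be the closure of the set of attainable points.

**Theorem 2 (Convex regions).** *For $\zeta\in\mathcal C\setminus\{0\}$, the set $\mathcal K(\zeta)$ is compact and convex, and contains the rays that meet $\Omega$. Fix $0<k_1<k_2$ and $\theta\in(0,1)$, and observe the region $\lambda\Omega$ with $\epsilon=e^{-\lambda\kappa}$. As $\lambda\to\infty$,*
$$\mathcal D_\theta\sim\frac{2\lambda^3}{(2\pi)^3}\int_{k_1\le|\xi|\le k_2}\operatorname{vol}\mathcal K(\xi,|\xi|)\,d\xi . \tag{8}$$

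**Corollary 2.** *In Theorem 2 let $\Omega=D\times[-T/2,T/2]$, where the convex body $D$ is a union of balls of radius $R$. Let $D_{T/2}$ be the closed $T/2$-neighbourhood of $D$. If $\kappa\ge k\rho\log(\rho/R)$, then*
$$\mathcal D_\theta\sim\frac{\lambda^3}{3\pi^2}\operatorname{vol}(D_{T/2})\,(k_2^3-k_1^3).$$

### C. Capacity

**Corollary 3.** *Under the hypotheses of either theorem, let $N$ be the leading term in (7) or (8), and fix $p>0$. The largest mutual information between $s$ and the record, subject to $\mathbb E\|s\|^2\le pN$, is $(1+o(1))N\log(1+p)$.*

## IV. Discussion

Formula (7) applies the $2WT$ rule to each multipole and each helicity, with $T$ replaced by the effective window $2\tau_\nu(\omega)$. For a ray with impact parameter $d=\nu/\omega$, the two extreme windows are
$$T+2\sqrt{R^2-d^2}\quad(d<R),\qquad\qquad 2\sqrt{\rho^2-d^2}\quad(d<\rho).$$
The first counts rays that meet the observed cylinder. The second counts rays that meet its double cone. Equations (3)–(5) describe the passage from one to the other.

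In the units of (1),
$$\mathcal N_0=2\cdot2W\Big(T+\frac{4R}{3c}\Big)\Big(F_o^2+\frac{W^2}3\Big)\Big(\frac{2\pi R}c\Big)^2 .$$
So (1) has the right form for moderate precision and long windows. The corrections are a factor two for polarisation, the replacement of $e$ by $2$, and the mean chord $4R/3$ added to the window.

The count saturates because the ambient noise is not band-limited. A weight of finite duration can respond in the band to a very high multipole only by responding far more strongly outside it, where it collects noise. This is why the limit at $\epsilon=0$ is finite. That limit constrains any receiver, linear or not, whose output depends on the incident field only through its values in the cylinder.

Precision is expensive. Doubling the effective radius requires $\gamma=2kR\log2$ to leading order. For ordinary radio windows, with $cT\gg R$, saturation is far out of reach, and Corollary 1(3) gives a count of order $WTL^2$.

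## V. Conclusion

Under (6), the number of detectable signals in a ball is given to leading order by (7), and it determines the capacity. Size, bandwidth and time impose a limit independent of sensor quality: the mode count of a ball of radius $R+cT/2$. For general convex regions the answer (8) is variational. We have not treated lower-order terms or the range $\gamma=O(\log\Lambda)$.

## Appendix

Write $z=x+iy$. The function $q_\nu(x)$ increases with $\nu$, decreases with $|x|$, and vanishes for $|x|\ge\nu$. For $0<x\le\nu$,
$$q_\nu'(x)=-\frac{\sqrt{\nu^2-x^2}}x,\qquad \nu\log\frac{2\nu}{ex}\le q_\nu(x)\le\nu\log\frac{2\nu}x . \tag{9}$$
Also $q_{s\nu}(sx)=sq_\nu(x)$ for $s>0$, and $q_{s\nu}(x)\ge sq_\nu(x)$ for $s\ge1$.

### A. An obstacle problem

Let $\mathcal U_\nu$ be the class of subharmonic functions $v$ on $\mathbb C$ such that
$$v(z)\le\rho|y|,\qquad v(x)\le\gamma-q_\nu(Rx)\ \ (x\ne0),\qquad v(z)\le\nu\log|z|+O(1)\ \ (z\to0).$$

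**Lemma 1.** *Equations (3)–(5) determine $a$ and $b$ uniquely, and $\operatorname{Re}\tau>0$ off $[-b,b]$. Define $u_\nu(z)=\operatorname{Im}\int_b^z\tau$ for $y\ge0$, and $u_\nu(\bar z)=u_\nu(z)$. Then $u_\nu$ is the largest member of $\mathcal U_\nu$. On the real axis it equals $\gamma-q_\nu(Rx)$ for $0<|x|\le a$, is negative for $|x|<b$, and vanishes for $|x|\ge b$. It is harmonic off $[-a,a]\cup\{x\in\mathbb R:|x|\ge b\}$.*

*Proof.* Fix $a$. As $b$ increases from $a$ to $\nu/R$, $\mathrm{Av}[w]$ decreases strictly from $\infty$ to $R$. So (3) determines $b$, continuously in $a$. The function $w$ is strictly increasing in $x^2$. Hence $b\ge\nu/\rho$, with strict inequality if $a>0$.

The function $\tau$ is even, positive on $(b,\infty)$, and equal to $\rho+O(z^{-2})$ at infinity. Put
$$p(z)=\sqrt{\nu^2-R^2z^2},\qquad D(z)=\mathrm{Av}\!\left[\frac{w(z)-w(x)}{z^2-x^2}\right].$$
Both are analytic near $(-b,b)$ and positive on it. Since $\mathrm{Av}[(z^2-x^2)^{-1}]=1/(z\sqrt{z^2-a^2})$, we have $\tau=ip/z-QD$ just above this interval. The boundary values from above are therefore
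$$\tau=\frac{ip}s+|Q|D\quad(0<s<a),\qquad \tau=i\Big(\frac ps-|Q|D\Big)=i|\tau|\quad(a<s<b).$$
The last equality uses (4). Thus $\tau-i\nu/z$ is bounded in the upper half-plane and has non-negative real part on the axis. It follows that $\operatorname{Re}\tau>0$ there, and by symmetry off $[-b,b]$.

Write $u=u_\nu$. For $y>0$ we have $\nabla u=(\operatorname{Im}\tau,\operatorname{Re}\tau)$. So $u$ is even in $x$, subharmonic, and harmonic across the gaps $a<|x|<b$. It increases to zero on $(0,b)$ and vanishes on $[b,\infty)$. It equals $\rho|y|+O(1)$ at infinity and $\nu\log|z|+O(1)$ at zero. The maximum principle in the half-plane gives $u\le\rho|y|$.

By (9), the derivative of $u(s)+q_\nu(Rs)$ is zero on $(0,a)$, equals $-|Q|D$ on $(a,b)$, and is non-positive beyond $b$. The supremum of this function is
$$\Gamma(a)=q_\nu(Rb)+\int_a^b|Q|D\,ds .$$
For $a>0$ this is the right side of (5). For $a=0$ we have $\tau=\sqrt{\rho^2-\nu^2/z^2}$ and $u(x)=-q_\nu(\rho x)$, so $\Gamma(0)=\nu\log(\rho/R)$.

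The integrand is at most $\nu/s$, and is uniformly bounded near $s=0$ for small $a$. So $\Gamma$ is continuous. Also $0\le\Gamma(a)\le q_\nu(Ra)\to0$ as $a\to\nu/R$. Hence (5) has a solution when $\gamma<\Gamma(0)$. In all cases $u\in\mathcal U_\nu$.

Let $v\in\mathcal U_\nu$. Then $v-u$ is bounded above and is subharmonic off $[-a,a]\cup\{x\in\mathbb R:|x|\ge b\}$. It is at most zero on that set, apart from the origin. The extended maximum principle, with exceptional points $0$ and $\infty$, gives $v\le u$. Thus $u$ is unique, and so are $\tau$, $a$ and $b$. ∎

For $0<R'\le\rho$, define the comparison function
$$v_{\nu,R'}(z)=(\rho-R')|y|+\operatorname{Im}\int_{\nu/R'}^{x+i|y|}\sqrt{R'^2-\nu^2/s^2}\,ds .$$
It is subharmonic, is at most $\rho|y|$, and equals $-q_\nu(R'x)$ on the axis. By (9) it belongs to $\mathcal U_\nu$ when $0\le\nu\log(R'/R)\le\gamma$. For $R'=\rho$ it is the function $u_\nu$ with $\gamma=\infty$. The maximum principle in the half-plane and direct differentiation give
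$$u_\nu\le\gamma+v_{\nu,R},\qquad|\nabla v_{\nu,R}|\le\rho+\nu/|z| . \tag{10}$$

*Proof of Corollary 1.* Suppose $v_1\le v_2\le\rho|y|$ and $v_1$ vanishes on a real interval. Then $v_2$ vanishes there too, and the normal derivatives are ordered. The normal derivative of $u_\nu$ at $\omega>b$ is $\tau_\nu(\omega)$. Since $u_{\nu'}\in\mathcal U_\nu$ for $\nu'>\nu$, it follows that $\tau_\nu(\omega)$ is non-increasing in $\nu$.

(1) From $u_\nu\le v_{\nu,\rho}$ we get $\tau_\nu\le(\rho^2-\nu^2/\omega^2)_+^{1/2}$, whose integral in (7) is $\mathcal N_\infty$. If $\gamma\ge k\rho\log(\rho/R)$, then $a=0$ for every $\nu\le k\rho$, and equality holds. Otherwise $b>\nu/\rho$ for all $\nu$ slightly below $k\rho$. The inequality is then strict on a set of positive measure.

(3) If $b<k$, then $\nu\le b\rho<k\rho$ and $q_\nu(kR)\le q_\nu(bR)\le\gamma$. So $\tau_\nu$ vanishes on the band for $\nu>L$. With $\tau_\nu\le\rho$, this gives the upper bound.

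For $\nu\le L/8$, take $R'=\max\{R,4\nu/k\}\le\rho$. If $R'>R$, then (9) gives $\nu\log(R'/R)\le L\log(L/2kR)\le q_L(kR)\le\gamma$. Hence $v_{\nu,R'}\le u_\nu$, and $\tau_\nu(\omega)\ge\sqrt3\rho/2$ for $\omega\ge k/2$. At least half the band lies in this range, which gives the lower bound. The size of $L$ follows from (9) and $L\ge kR$.

(2) The inequality $v_{\nu,R}\le u_\nu$ gives $\mathcal N\ge\mathcal N_0$. Let $\nu'=(1-\eta)\nu$. For $|x|\le\nu'$, (9) shows that $q_\nu(x)-q_{\nu'}(x)\ge\nu q_1(1-\eta)$. So if $\nu\ge\gamma/q_1(1-\eta)$, then $u_\nu\le v_{\nu',R}$ on the axis, and hence everywhere. Therefore
$$\mathcal N\le(1-\eta)^{-2}\mathcal N_0+C_\eta\,\rho\Delta\gamma^2 .$$
Since $\mathcal N_0$ is comparable to $\rho\Delta(kR)^2$, the claim follows. ∎

### B. Multipoles

The problem is scale invariant. In this subsection and the next we set $\rho=1$.

Let $Y$ be a real normalised spherical harmonic of degree $\ell\ge1$. Put $\mathbf U=\nabla_{S^2}Y/\sqrt{\ell(\ell+1)}$ and $\mathbf V=\hat{\mathbf r}\times\mathbf U$. Let $Z=Z_\ell$ be $S(x)=xj_\ell(x)$ or one of $H^\pm(x)=x(j_\ell\pm iy_\ell)(x)$. The field
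$$\mathbf M_Z(\omega;\mathbf r)=\frac1r\Big[Z(\omega r)\mathbf V-Z'(\omega r)\mathbf U-\sqrt{\ell(\ell+1)}\,\frac{Z(\omega r)}{\omega r}Y\hat{\mathbf r}\Big]$$
satisfies $\operatorname{curl}\mathbf M_Z=\omega\mathbf M_Z$ for $r>0$. For $g\in L^2(\mathbb R)$, put
$$\mathbf F_g(\mathbf r,t)=\pi^{-1/2}\int g(\omega)\mathbf M_S(\omega;\mathbf r)e^{-i\omega t}d\omega .$$
By the multipole expansion [17, Ch. 9] and the Hankel transform, this identifies $\mathcal H$ unitarily with a sum of copies of $L^2(\mathbb R)$, with $2\ell+1$ copies for each $\ell\ge1$. Different copies are orthogonal on every sphere. So $O$ and $\mathsf G$ split into blocks $O_\ell$ and $\mathsf G_\ell$.

The Bessel recurrences give, at $x=\omega r$,
$$\int_{|\mathbf r|=r}|\mathbf M_Z|^2=|Z_\ell|^2+\frac{(\ell+1)|Z_{\ell-1}|^2+\ell|Z_{\ell+1}|^2}{2\ell+1}.$$
For $x>0$ and $\nu\ge0$ we have $|J_\nu(x)|\le e^{-q_\nu(x)}$ [18, 10.14.1, 10.14.5]. Nicholson's formula [18, 10.9.30] reads
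$$J_\nu^2(x)+Y_\nu^2(x)=\frac8{\pi^2}\int_0^\infty K_0(2x\sinh t)\cosh(2\nu t)\,dt .$$
Since $K_0(s)\le\sqrt{\pi/2s}\,e^{-s}$, this is at most $Cx^{-1/2}e^{2q_\nu(x)}$. Thus
$$\int_{|\mathbf r|=r}|\mathbf M_S|^2\le\pi|x|e^{-2q_{\ell-1/2}(x)},\qquad\int_{|\mathbf r|=r}|\mathbf M_{H^\pm}|^2\le C|x|^{1/2}e^{2q_{\ell+3/2}(x)}. \tag{11}$$

**Lemma 2.** *(a) Every $F=O_\ell^*f$ is entire and has a zero of order at least $\ell$ at the origin. It satisfies*
$$|F(z)|\le\pi^{-1/2}\|F\|e^{|y|},\qquad|F(x)|\le R|x|^{1/2}e^{-q_{\ell-1/2}(Rx)}\|f\| .$$
*(b) Let $0<\eta<1$, and let $F$ be entire of exponential type at most $1-\eta/2$. Suppose that*
$$\|F\|_*:=\sup_{x\ne0}\,(1+|x|)^3|F(x)|\exp q_{\ell+3/2}\big((1-\eta)Rx\big)<\infty .$$
*Then $F=O_\ell^*f$ for some $f$ with $\|f\|\le C(\Lambda/\eta)^{1/2}\|F\|_*$.*

*Proof.* (a) We have $F(z)=\pi^{-1/2}T^{-1}\int_\Omega f\cdot\mathbf M_S(z;\mathbf r)e^{izt}$. This has the stated zero and type at most $R+T/2=1$. The first bound follows from the Paley–Wiener theorem. The second follows from (11) and Cauchy–Schwarz.

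(b) We split the wave into outgoing and incoming parts, as in [20]. The hypothesis forces a zero of order at least $\ell+2$ at the origin. Write $\mathbf F_F=\mathbf F^++\mathbf F^-$, replacing $S$ by $H^\pm/2$.

The field $\mathbf M_{H^\pm}$ is $e^{\pm i\omega r}$ times a polynomial in $1/\omega$ of degree at most $\ell+1$. Apply Paley–Wiener to $F/\omega^j$ for $j\le\ell+1$. This shows that $\mathbf F^\pm$ is a $C^1$ solution of Maxwell's equations in $r>0$, and vanishes for $|t\mp r|\ge1-\eta/2$.

Take $r_0\in[(1-\eta/2)R,R]$ and $t_0\in[(1-\eta/2)T/2,T/2]$. In $r>r_0$, the field $\mathbf F^-$ vanishes at time $t_0$, and $\mathbf F^+$ vanishes at time $-t_0$. Let $g\in C_c^\infty(\mathbb R)$. Integrate the identity
$$\partial_t(\mathbf F_g\cdot\overline{\mathbf F^+})=-i\operatorname{div}(\mathbf F_g\times\overline{\mathbf F^+})$$
over $r>r_0$, $|t|<t_0$. Since the evolution is unitary, we obtain
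$$\langle g,F\rangle=\int_{r<r_0}\mathbf F_g\cdot\overline{\mathbf F_F}\,\Big|_{t=t_0}+i\int_{-t_0}^{t_0}\!\int_{r=r_0}(\mathbf F_g\times\overline{\mathbf F^+})\cdot\hat{\mathbf r}.$$
By Plancherel and (11), the $L^2$ norm of $\mathbf F^+$ on $\{r=r_0\}\times\mathbb R$ is at most $C\|F\|_*$. Also $\|F\|\le C\|F\|_*$.

Choose $t_0$ and $r_0$ so that the two squared norms of $\mathbf F_g$ are at most their averages. They are then at most $4\eta^{-1}\|O_\ell g\|^2$ and $2T(\eta R)^{-1}\|O_\ell g\|^2$. Hence
$$|\langle g,F\rangle|\le C(\Lambda/\eta)^{1/2}\|F\|_*\|O_\ell g\| .$$
The Riesz representation theorem supplies $f$. ∎

### C. Proof of Theorem 1

1. *Show that the receiver responses of each multipole are bounded by $\Lambda e^{u_\nu}$. This bounds $\operatorname{tr}P\mathsf GP$ from above.*
2. *Synthesise each Gaussian packet inside the window $|t|<\tau_\nu(\omega)$. This bounds $\operatorname{tr}(P\mathsf GP)^2$ from below.*
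3. *Sum over multipoles and compare the two traces, following Landau [9].*

**Notation.** Fix $0<\eta<1/20$. Constants $C$ are absolute. Call a quantity *negligible* if it is $O(\Lambda^{-M})$ for every $M$, uniformly for fixed $\eta$. By (6), $\Delta\to\infty$, and $e^{-s\Delta}$ and $e^{-s\gamma}$ are negligible for fixed $s>0$. Also $L\to\infty$: either $L=k\ge\Delta$, or $\gamma=q_L(kR)\le L\log2\Lambda$.

Let $\mathcal B_\ell$ be the set of $F=O_\ell^*f$ with $\|F\|^2+\epsilon^2\|f\|^2\le1$, and put $K_\ell(x)=\sup_{\mathcal B_\ell}|F(x)|^2$. An orthonormal basis for this quadratic form gives $\mathsf G_\ell=\sum_jF_j\otimes F_j$ and $K_\ell=\sum_j|F_j|^2$. So
$$\operatorname{tr}P\mathsf G_\ell P=\int_{k_1\le|x|\le k_2}K_\ell,\qquad K_\ell\le1/\pi .$$
Define
$$n(\nu)=\frac2\pi\int_{k_1}^{k_2}\tau_\nu,\qquad\delta=\eta\Delta,\qquad\sigma=\eta^2\Delta,\qquad\beta=\eta/\sigma,$$
$$g_{\omega,t}(z)=(\beta/\pi)^{1/4}e^{-\beta(z-\omega)^2/2+itz}.$$
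These packets resolve the identity with measure $d\omega\,dt/2\pi$, and
$$\frac1{2\pi}\int\langle\mathsf G_\ell g_{\omega,t},g_{\omega,t}\rangle\,dt=\int K_\ell|g_{\omega,0}|^2 . \tag{12}$$
We treat $\omega>0$. Negative frequencies are handled in the same way.

**Local form of $u_\nu$.** For $|z-\omega|\le2\sigma$,
$$\big|u_\nu(z)-\tau_\nu(\omega)|y|\big|\le5\eta|y|\qquad\text{if }\omega\ge b+2\delta, \tag{13}$$
$$u_\nu(z)\le5\eta|y|\qquad\text{if }a+2\delta\le\omega\le b-2\delta. \tag{14}$$
For (13), apply Harnack's inequality to $\operatorname{Re}\tau$ in the disc of radius $2\delta$ about $\omega$, and integrate in $y$.

For (14), the function $\delta-u_\nu$ is non-negative, harmonic and even in $y$ in the disc of radius $\delta$ about $x$. Its value at $x$ is at least $\delta$. Averaging the Poisson kernels at $x\pm iy$ gives
$$\delta-u_\nu(z)\ge\delta\,\frac{\delta^2-y^2}{\delta^2+y^2}.$$
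Hence $u_\nu(z)\le2y^2/\delta\le4\eta|y|$.

**Step 1.** Let $1/\eta\le\ell\le3L$ and $\nu=(1-\eta)\ell$. For $F\in\mathcal B_\ell$, Lemma 2(a) shows that $\log|F/\Lambda|\in\mathcal U_\nu$. Indeed, its second bound applies where $R|x|\le\nu$, and its first bound suffices elsewhere. So $|F|\le\Lambda e^{u_\nu}$.

If $a>0$, then $q_\nu(Rx)\ge\gamma$ on $[-a,a]$, and hence $q_{\ell-1/2}(Rx)\ge(1+\eta/2)\gamma$ there. So $K_\ell$ is negligible on $[-a,a]$, and (12) is negligible for $\omega\le a-2\delta$.

Now let $\omega$ be as in (13) or (14), and put $y_0=\eta\sigma/4$. For all real $x$,
$$u_\nu(x\pm iy_0)\le(\tau_\nu(\omega)+5\eta)y_0+\beta(x-\omega)^2/4 .$$
For $|x-\omega|\le\sigma$ this follows from (13) or (14). Otherwise it follows from $u_\nu\le y_0=\beta\sigma^2/4$. Shifting the contour to $y=-y_0\operatorname{sgn}t$ gives
$$|\langle F,g_{\omega,t}\rangle|\le C\Lambda^2\exp\big(-(|t|-\tau_\nu(\omega)-6\eta)y_0\big).$$
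By (2), the part of (12) with $|t|\ge\tau_\nu(\omega)+7\eta$ is negligible. The remainder is at most $(\tau_\nu(\omega)+7\eta)/\pi$.

The frequencies not yet covered have measure at most $8\delta$, and for them (12) is at most $1/\pi$. Smoothing $K_\ell$ by $|g_{\omega,0}|^2$ changes its integral over the band by $O(\beta^{-1/2})=O(\sqrt\Delta)$. So eventually
$$\operatorname{tr}P\mathsf G_\ell P\le n((1-\eta)\ell)+C\eta\Delta . \tag{15}$$

**Step 2.** Let $1/\eta\le\ell\le3L$ and $\nu=(1+3\eta)\ell$, so that $(1-\eta)\nu\ge\ell+3/2$. If $\gamma=\infty$, replace it in this step by $\Delta+4k\log(1/R)$. This leaves $u_\nu$ unchanged and only decreases $\mathsf G_\ell$.

Take $\omega\ge b+2\delta$ in the band and $|t|\le\tau_\nu(\omega)-8\eta$. Write $g=g_{\omega,t}$ and $\psi=(1-\eta)u_\nu$. On the annulus $\sigma\le|z-\omega|\le2\sigma$, (13) gives $\psi\ge(\tau_\nu(\omega)-6\eta)|y|$. Also $\beta y^2\le2\eta|y|$ there. Hence, on the annulus,
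$$|g|e^{-\psi}\le e^{-\beta\sigma^2/2}=e^{-\eta^3\Delta/2}.$$
Let $\chi$ be a smooth cutoff, equal to one on $|z-\omega|\le\sigma$ and supported in $|z-\omega|\le2\sigma$, with $|\nabla\chi|\le C/\sigma$. Put
$$m(z)=z\Big(\frac{\sin(z/k)}{z/k}\Big)^6 .$$
Then $|m|$ is bounded below on the support of $\chi$, and $|m(x)|\le\Lambda^C|x|(1+|x|)^{-6}$ on the axis.

Hörmander's theorem [19, Thm. 4.4.2] states that, for subharmonic $\psi$, the equation $\bar\partial h=\alpha$ has a solution with
$$\int|h|^2e^{-2\psi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-2\psi}.$$
Apply it to $\alpha=g\,\bar\partial\chi/m$. Both the right side and $\sup|\alpha|e^{-\psi}$ are negligible. The function $F=\chi g-mh$ is entire.

To bound $h$ pointwise, use the consequence of the Cauchy–Pompeiu formula
$$|h(z)|\le Cd^{-1}\|h\|_{L^2(B(z,d))}+Cd\sup_{B(z,d)}|\alpha| .$$
With $d=1$, it shows that $F$ has type at most $1-\eta+6/k$, which is eventually at most $1-\eta/2$.

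For real $x\ne0$, take $d=\frac14\min\{1,|x|/\nu\}$. By (10) and $u_\nu\le|y|$, we have $\psi\le\psi_*(x)+1$ on $B(x,d)$, where
$$\psi_*(x)=(1-\eta)\min\{0,\ \gamma-q_\nu(Rx)\}.$$
So $|m(x)h(x)|$ is at most a negligible multiple of $(1+|x|)^{-3}e^{\psi_*(x)}$. In particular, $\|F-g\|$ is negligible.

Next, $q_{\ell+3/2}((1-\eta)Rx)\le(1-\eta)q_\nu(Rx)$, and $q_\nu(Rx)\le\gamma$ at the real points of the support of $\chi$. Therefore $\|F\|_*\le\Lambda^Ce^{(1-\eta)\gamma}$. Lemma 2(b) gives $F=O_\ell^*f$ with $\epsilon\|f\|$ negligible. By (2), $1-\langle\mathsf G_\ell g,g\rangle$ is negligible.

If $\omega$ is also at least $\delta$ from the band edges, then $\|g-Pg\|$ is negligible. For $B=P\mathsf G_\ell P$ we have
$$\operatorname{tr}B^2=\frac1{2\pi}\iint\|Bg_{\omega,t}\|^2\,d\omega\,dt\ge\frac1{2\pi}\iint\langle Bg_{\omega,t},g_{\omega,t}\rangle^2\,d\omega\,dt .$$
Restricting to the packets just considered gives
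$$\operatorname{tr}(P\mathsf G_\ell P)^2\ge n((1+3\eta)\ell)-C\eta\Delta . \tag{16}$$

**Step 3.** The orders $\ell<1/\eta$ contribute $O(\Delta/\eta^2)$ to the trace. Now let $\ell>3L$ and $|x|\le k$.

- If $L=k$, Lemmas 1 and 2(a) give $\log|F|\le v_{\ell,1}$ on $\mathcal B_\ell$. Since $q_\ell(k)\ge\ell-k\sinh1\ge\ell/2$, we get $K_\ell(x)\le e^{-\ell}$.
- If $L<k$, then $q_{\ell-1/2}(kR)\ge\gamma(\ell-\frac12)/L$. Lemma 2(a) gives $K_\ell(x)\le ke^{-\gamma\ell/L}$.

In both cases these orders contribute $o(\Delta L^2)$, counting multiplicity.

The function $n$ is non-increasing, is at most $\Delta$, and vanishes beyond $L$. For $s=1-\eta$ or $s=1+3\eta$, comparison with the integral gives
$$\sum_{1/\eta\le\ell\le3L}(2\ell+1)\,n(s\ell)=s^{-2}\mathcal N+O(\Delta L+\Delta/\eta^2).$$
By Corollary 1(3), $\mathcal N$ is comparable to $\Delta L^2$. Sum (15) and (16), pass to the limit, and then let $\eta\to0$. This yields
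$$\operatorname{tr}P\mathsf GP\sim\mathcal N\sim\operatorname{tr}(P\mathsf GP)^2 .$$
The eigenvalues $\theta_j\in[0,1]$ of $P\mathsf GP$ therefore satisfy $\sum\theta_j(1-\theta_j)=o(\mathcal N)$. Finally,
$$\Big|\mathcal D_\theta-\sum\theta_j\Big|\le\frac{\sum\theta_j(1-\theta_j)}{\min\{\theta,1-\theta\}},$$
which proves (7). ∎

### D. Proof of Theorem 2

1. *Discard distant rays by finite propagation speed.*
2. *Use convolution powers to detect every ray in the interior of $\mathcal K$.*
3. *Average over small rotations and dilations to turn any weight that detects a ray into a measure aimed close to it.*
4. *Compare traces.*

Point masses show that $\mathcal K(\zeta)$ contains the rays meeting $\Omega$, so it has interior points. Under convolution of aimed measures, the scales $s$ and the aiming points add, while the total variation is submultiplicative. Taking $\mu_1^{*n_1}*\mu_2^{*n_2}$ shows that $\mathcal K(\zeta)$ is convex. Complex conjugation gives $\mathcal K(-\zeta)=\mathcal K(\zeta)$. Translating $\Omega$ translates each $\mathcal K(\zeta)$ and leaves $\mathcal D_\theta$ unchanged, so we may assume $0\in\operatorname{int}\Omega$.

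Represent a field by its plane-wave amplitude $\hat{\mathbf F}$ on $\mathcal C$. The amplitude lies in the range of the rank-one projection
$$\Pi(\zeta)=\frac{\omega^2+i\omega\,\xi\times{}-\xi\xi^{\mathsf T}}{2\omega^2}.$$
In this representation $O^*f=c_\lambda\Pi\hat f$, where $c_\lambda$ is a constant multiple of $1/\lambda$. From now on, constants may depend on the fixed data.

Fix a non-negative $\varphi\in C_c^\infty$, supported in the unit ball of $\mathbb R^3$, with $\|\varphi\|_2=1$. Put $h=\lambda^{-2/3}$. On the sheet containing $\zeta$, define
$$\varphi_h(\zeta')=\varphi\Big(\frac{\xi'-\xi}h\Big),\qquad g_{\mathbf x,\zeta}(\zeta')=h^{-3/2}\varphi_h(\zeta')\,e^{-i\lambda\mathbf x\cdot(\xi'-\xi)}\,\mathbf e(\zeta').$$
Both are zero on the other sheet. Here $\mathbf e(\zeta')$ is the normalisation of $\Pi(\zeta')\mathbf e_0$, for a unit vector $\mathbf e_0$ in the range of $\Pi(\zeta)$.

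We use the following truncation twice. Let $\alpha$ be supported near $\zeta$ on its sheet, with derivatives of order $j$ bounded by $C_j\lambda^Ch^{-j}$. Then on $\mathcal C$,
$$\alpha=\hat\phi+\varrho,\qquad|\varrho|+|\nabla\varrho|\le C_M\lambda^{-M}(1+|\xi'|)^{-M}\quad\text{for all }M. \tag{17}$$
Here $\phi$ is supported in the ball of radius $\lambda^{3/4}$, and its derivatives of order at most two are bounded by a power of $\lambda$. To see this, extend $\alpha$ to $\mathbb R^4$ with a fixed cutoff in $\omega'$, and cut off its inverse transform smoothly at radius $\lambda^{3/4}$. The tail is small because $h\lambda^{3/4}=\lambda^{1/12}$.

**Step 1.** Let $X$ be the compact set of points $\mathbf r$ with $|\mathbf r-\mathbf r'|\le|t'|$ for some $(\mathbf r',t')\in\Omega$. Let $\mathbf F=O^*f$ with $\|\mathbf F\|\le1$. For a test field $\mathbf a$,
$$\langle\operatorname{curl}\mathbf F,\mathbf a\rangle=\langle f,O\operatorname{curl}\mathbf a\rangle .$$
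By finite propagation speed, $\operatorname{curl}\mathbf F$ is supported in $\lambda X$.

Let $\chi$ have bounded gradient, equal one near $\lambda X$, and vanish outside the unit neighbourhood of $\lambda X$. For $g=g_{\mathbf x,\zeta}$ we have $\langle\mathbf F,g\rangle=\langle\mathbf F,\operatorname{curl}(\chi\operatorname{curl}^{-1}g)\rangle$. The field $\operatorname{curl}^{-1}g$ and its gradient decay rapidly away from $\lambda\mathbf x$, on the scale $1/h$. Thus
$$\langle\mathsf Gg,g\rangle\le C_M\big(\lambda^{1/3}\operatorname{dist}(\mathbf x,X)\big)^{-M}. \tag{18}$$
This holds uniformly for $\mathbf x$ bounded away from $X$ and $\zeta$ in a compact subset of $\mathcal C\setminus\{0\}$.

The function $\Psi=\omega^2\hat{\mathbf F}$ equals $\frac12(\omega+i\xi\times)$ applied to the spatial Fourier transform of $\operatorname{curl}\mathbf F$. Inserting the same cutoff gives
$$|\Psi|+|\nabla\Psi|\le\lambda^C(1+|\xi|)^2\quad\text{on }\mathcal C\setminus\{0\}. \tag{19}$$

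**Step 2.** Let $\mathbf x\in\operatorname{int}\mathcal K(\zeta)$, so that $\mathbf x/(1-\eta)\in\mathcal K(\zeta)$ for some $\eta>0$. Choose an attainable point $\mathbf x_1$ sufficiently close to $\mathbf x/(1-\eta)$, with its measure $\mu$ and scale $s$. Put $n=\lfloor(1-\eta)\lambda/s\rfloor$. Translate $\mu^{*n}$ in space by $\lambda\mathbf x-ns\mathbf x_1$, and adjust its phase.

The resulting measure $\mu_\lambda$ is aimed at $(\lambda\mathbf x,\zeta)$. It is supported in $(1-\eta/2)\lambda\Omega$ and has variation at most $e^{(1-\eta)\lambda\kappa}$. Taylor's theorem for $\log\hat\mu$ gives
$$\hat\mu_\lambda(\zeta')=e^{-i\lambda\mathbf x\cdot(\xi'-\xi)}\big(1+O(\lambda h^2)\big),\qquad|\xi'-\xi|\le h .$$
Apply (17) to $g_{0,\zeta}$, and put $f=c_\lambda^{-1}\mu_\lambda*\phi$. For large $\lambda$ this is supported in $\lambda\Omega$, and $\epsilon\|f\|\le\lambda^Ce^{-\eta\lambda\kappa}$. Since $|\hat\mu_\lambda|\le1$ on $\mathcal C$ and $\lambda h^2\to0$, we have $\|O^*f-g_{\mathbf x,\zeta}\|\to0$. So
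$$\langle\mathsf Gg_{\mathbf x,\zeta},g_{\mathbf x,\zeta}\rangle\to1 .$$
Together with (18), this shows that $\mathcal K(\zeta)\subset X$.

**Step 3.** Write $g=g_{\mathbf x,\zeta}$, and suppose that $\langle\mathsf Gg,g\rangle$ is bounded below along a sequence $\lambda\to\infty$. We show that $\mathbf x\in\mathcal K(\zeta)$.

By (2) there are fields $\mathbf F=O^*f$ with $\|\mathbf F\|\le1$, $\|f\|\le e^{\lambda\kappa}$, and $|\langle\mathbf F,g\rangle|$ bounded below. Temporarily move the spatial origin to $\lambda\mathbf x$, so that $g$ has no oscillating factor.

For small $p\in\mathbb R^3$, choose smoothly a linear map $\mathsf R_p$ of $\mathbb R^4$ that is a spatial rotation times a dilation. Require that $\mathsf R_0$ be the identity and that $\mathsf R_p\zeta$ have spatial part $\xi+p$. These maps preserve each sheet of $\mathcal C$. For $\zeta'$ near $\zeta$, the map $p\mapsto\mathsf R_p\zeta'$ is a chart on the sheet, with a smooth Jacobian $j(p,\zeta')$.

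Evaluate $\langle\mathbf F,g\rangle$ in this chart and multiply by $\varphi_h(\zeta')$. For every $\zeta'\in\mathcal C$ we obtain
$$\varphi_h(\zeta')\langle\mathbf F,g\rangle=\int_{|p|\le Ch}\Psi(\mathsf R_p\zeta')\cdot\alpha_p(\zeta')\,dp,\qquad\alpha_p=\varphi_h\,j(p,\cdot)\,\big(\bar g/\omega^2\big)\circ\mathsf R_p .$$
The functions $\alpha_p$ satisfy the hypothesis of (17), uniformly in $p$. Replace them by their truncations $\hat\phi_p$, and divide by $\langle\mathbf F,g\rangle$.

Now $\Psi=c_\lambda\omega^2\Pi\hat f$ is a quadratic matrix polynomial times $\hat f$. So the new integral is the pattern $\hat\mu$ of a scalar measure, built from convolutions of rotated and dilated copies of $f$ with second derivatives of $\phi_p$. The support of $\mu$ lies within $O(\lambda h+\lambda^{3/4})=o(\lambda)$ of the observed region. Its variation is at most $\lambda^Ce^{\lambda\kappa}$. By (17) and (19), $\hat\mu-\varphi_h$ and its gradient tend to zero uniformly on $\mathcal C\setminus\{0\}$.

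Hence $|\hat\mu|$ attains its maximum over $\mathcal C$ at a point $\zeta^*$ within $O(h)$ of $\zeta$, and this maximum is bounded below. At $\zeta^*$ the vector $i\nabla\hat\mu/\hat\mu$ is real, and its size is $O(1/h)=o(\lambda)$.

Divide by $\hat\mu(\zeta^*)$, compose the pattern with $\mathsf R_{\xi^*-\xi}$, restore the origin, and adjust the phase. The resulting measure is aimed at $(\lambda\mathbf x+o(\lambda),\zeta)$. For some $s=(1+o(1))\lambda$, it is supported in $s\Omega$ and has variation at most $e^{s\kappa}$. So $\mathbf x$ is a limit of attainable points.

**Step 4.** By Plancherel, $(\lambda/2\pi)^3\int g_{\mathbf x,\zeta}\otimes g_{\mathbf x,\zeta}\,d\mathbf x$ is multiplication by $h^{-3}\varphi_h^2$. Therefore
$$\operatorname{tr}P\mathsf GP\le\Big(\frac\lambda{2\pi}\Big)^3\iint\langle\mathsf Gg,g\rangle,\qquad\operatorname{tr}(P\mathsf GP)^2\ge\Big(\frac\lambda{2\pi}\Big)^3\iint\langle\mathsf Gg,g\rangle^2 .$$
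Both integrals run over $\mathbf x$ and over both sheets. In the first the band is enlarged by $h$ at each edge, and in the second it is reduced by $h$.

By Steps 2 and 3, both integrands tend to the indicator of $\mathcal K(\zeta)$, except on its boundary, which is a null set. Estimate (18) justifies dominated convergence. Both traces are thus asymptotic to the right side of (8). The last paragraph of the proof of Theorem 1 now applies. ∎

### E. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Here $X=D_{T/2}$, so $\mathcal K(\zeta)\subset D_{T/2}$. Suppose first that $D$ is a ball of radius $R$. Theorem 1 and Corollary 1(1) evaluate (8), and force $\mathcal K(\zeta)$ to be the whole ball of radius $\rho$ for almost every $\zeta$ in the band.

The set $\mathcal K$ increases with $\Omega$ and commutes with spatial translations. Applying the preceding case to every ball of radius $R$ in $D$ gives $\mathcal K(\zeta)=D_{T/2}$ for almost every $\zeta$. Substitute this in (8). ∎

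*Proof of Corollary 3.* After whitening the noise, the record is equivalent to parallel Gaussian channels with power gains $\theta_j$. The capacity is $\max\sum\log(1+\theta_jp_j)$ subject to $\sum p_j\le pN$ [21].

Equal powers on the eigenvalues above $\theta$, followed by $\theta\to1$, give the lower bound. For the upper bound put $\theta_0=1/(1+p)$. For $p_j\ge0$,
$$\log(1+\theta_jp_j)\le\theta_0p_j+\mathbf 1_{\theta_j>\theta_0}\big(\log(1+p)-\theta_0p\big).$$
Sum over $j$ and use $\mathcal D_{\theta_0}\sim N$. ∎
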